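# Lower Bounds for Constant-Size Approximations of the Local Weisfeiler-Lehman Kernel

Claude

*Autonomous unpublished manuscript*

*Abstract*—On graphs of maximum degree $d$, the local $k$-dimensional Weisfeiler-Lehman kernel with $h$ iterations can be approximated from a sample of explicitly bounded size. We establish two limits of this result. First, we determine the number of adjacency lists needed to estimate a normalized kernel value, up to an absolute constant factor. Second, we ask whether the sample can be replaced by a small graph. Let $N(\varepsilon)$ be the number of vertices that suffices to approximate the normalized feature vector of any graph of maximum degree $d$ by that of another such graph. For the subtree kernel, and for $h\le1$, we have $N(\varepsilon)=\mathcal O(1/\varepsilon)$. Our main result is that there is an absolute constant $d_0$ such that, for all fixed $d\ge d_0$, $k\ge2$ and $h\ge2$, the size $N(\varepsilon)$ outgrows every computable function of $1/\varepsilon$. The same holds for neighborhood statistics of radius two. The proof uses the undecidability theorem behind the refutation of the Aldous-Lyons conjecture.

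## I. INTRODUCTION

Weisfeiler-Lehman kernels compare graphs by the frequencies of iteratively refined labels. The subtree kernel [2] labels vertices. Morris, Kersting, and Mutzel [1] introduced the local $k$-dimensional variant, the *$k$-LWL*, which labels sets of $k$ vertices. They proved that on bounded-degree graphs a constant number of sampled $k$-sets approximates both the normalized feature vector and the kernel.

One could hope to improve this in two ways. The first is to read less of the graph. The second is to return a small *graph* with almost the same feature vector. Such a graph could replace the original in a database and be passed to any exact implementation of the kernel. By compactness, a replacement of constant size always exists. With $d$, $k$ and $h$ fixed, the feature space has fixed finite dimension and $\mathcal O(1/\varepsilon^2)$ samples suffice. One might therefore expect a replacement of size polynomial in $1/\varepsilon$. We show that, for large enough fixed degree, no computable size suffices once $k\ge2$ and $h\ge2$.

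### A. Contributions

*a) An Optimal Query Bound:* Let $d\ge3$, $k\ge2$, $h\ge1$ and $\varepsilon\le1/48$. Estimating the normalized kernel within $\varepsilon$ takes $\Theta(kB/\varepsilon^2)$ adjacency lists, where $B$ is the size of a ball of radius $h-1$ in the $d$-regular tree (Theorem 3). The dependence on the number of labels in [1] can thus be removed, but the cost of exploring each sample cannot.

*b) A Dichotomy for Approximation by Small Graphs:* Fix $d\ge d_0$, $k$ and $h$, and require the replacement to have maximum degree at most $d$ as well. The size needed is $\mathcal O(1/\varepsilon)$ if $k=1$ or $h\le1$. In every other case it outgrows all computable functions (Proposition 1 and Theorem 5). In those cases the approximate pre-image problem of the kernel is undecidable (Corollary 2). The constant $d_0$ is large, and we do not estimate it.

*c) A Lower Bound for Fixed Radius:* The proof uses only the degrees of adjacent vertices and the number of triangles on each edge. It therefore also applies to neighborhood statistics of radius two, for every fixed $d\ge d_0$ (Corollary 1).

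### B. Related Work

Alon observed that the radius-$r$ statistics of any bounded-degree graph are approximated by a graph of constant size, and Lovász asked for an effective bound, see [3]. Fichtenberger, Peng, and Sohler [4] gave one for graphs of high girth. Csóka [5] proved the undecidability of an exact question about limits of such statistics.

Bowen, Chapman, Lubotzky, and Vidick [6], [7] refuted the Aldous-Lyons conjecture by showing that the value of a subgroup test cannot be approximated. Lyons, Terlov, and Vidnyánszky [8] deduced that, for every degree bound $d\ge3$, Alon's constant has no bound computable from the pair $(\varepsilon,r)$. This is the closest earlier result known to us. Since its radius varies, it does not exclude a polynomial bound in $1/\varepsilon$ for each fixed $r$, and it gives no lower bound for a fixed kernel. Our statistic is fixed, so the entire Turing machine has to be encoded in the frequencies of finitely many labels.

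Several of our tools have precedents. Hatami and Norine [9] encode integers by extreme points of a region of densities. Fu, Miller, and Slofstra [10] prove undecidability in fixed dimension for exact membership in sets of quantum correlations. Lemma 1 adapts the wreath product embedding of Neumann and Neumann [11], and Lemma 3 is a version of the standard triangulation of a presentation complex. We also use a simulation theorem for tilings [12], [13]. Time lower bounds for exact Weisfeiler-Lehman equivalence, a different problem, are proved in [14].

### C. Outline

Section II defines the kernel and states the two theorems that we import. Section III proves the query bound. Section IV proves the dichotomy, and Section V lists open questions.

## II. PRELIMINARIES

Graphs are finite, simple and unlabeled. We write $\mathbb G_d$ for the class of graphs of maximum degree at most $d$, and $\{\!\{\dots\}\!\}$ for multisets. Whenever $k$-sets are considered, graphs have at least $k$ vertices.

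### A. The Local $k$-dimensional Weisfeiler-Lehman Kernel

Let $k\ge2$. A *local neighbor* of a $k$-set $s$ arises by deleting one vertex of $s$ and inserting a vertex $r\notin s$ that is adjacent to some vertex of $s$, possibly the deleted one. The directed *$k$-set graph* $S(G)$ has an arc from each $k$-set to each of its local neighbors. The label $l^0(s)$ is the isomorphism type of $G[s]$, and

$$l^{i+1}(s)=\big(l^i(s),\{\!\{l^i(t)\mid t\text{ is a local neighbor of }s\}\!\}\big).$$

The *normalized feature vector* $\widehat\phi^h_k(G)$ is the distribution of $l^h(s)$ for a uniformly random $k$-set $s$. The normalized kernel is $K^h_k(G,H)=\langle\widehat\phi^h_k(G),\widehat\phi^h_k(H)\rangle$. By $k=1$ we mean the subtree kernel, which applies the same recursion to vertices and their neighbors, starting from a constant label. For fixed $d$, $k$ and $h$, only finitely many labels occur in $\mathbb G_d$.

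We use three facts.

- **(F1)** The label $l^h(s)$ determines $l^i(s)$ for $i\le h$. Hence the $\ell_1$-distance between the feature vectors of two graphs is nondecreasing in $h$.
- **(F2)** The label $l^h(s)$ determines the number of walks of length $h$ from $s$ in $S(G)$.
- **(F3)** For $h\ge1$, the adjacency lists of the vertices within distance $h-1$ of $s$ determine $l^h(s)$.

The first two follow by induction. For the third, every set reached in fewer than $h$ steps consists of such vertices. A set reached in $h$ steps contains at most one other vertex, so its induced subgraph is also known.

**Definition 1.** *Let $\psi$ map graphs in $\mathbb G_d$ to distributions on a finite set. Then $N_d(\psi,\varepsilon)$ is the least $N$ such that every $G\in\mathbb G_d$ admits an $H\in\mathbb G_d$ with at most $N$ vertices and $\|\psi(G)-\psi(H)\|_1\le\varepsilon$.*

This number is finite because the image of $\psi$ is totally bounded. It is nonincreasing in $\varepsilon$. We say that it *outgrows every computable function* if, for every computable $f\colon\mathbb N\to\mathbb N$, we have $N_d(\psi,1/m)>f(m)$ for all sufficiently large $m$.

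### B. Tests and Tilings

An *action* of a finite set of generators assigns to each generator a permutation of a finite nonempty set $X$. For a word $w$ in the generators and their inverses, $x\cdot w$ is the image of $x$ when the letters are applied from left to right.

A *test* $T$ is a propositional formula in statements of the form "$x\cdot w=x$". The *value* of an action is the fraction of points $x$ that satisfy $T$. We write $\operatorname{val}(T)$ for the supremum over all actions.

**Theorem 1** ([6], [7]). *From a Turing machine $M$ one can compute a test $T_M$ and a rational $\eta_M>0$ such that $\operatorname{val}(T_M)=1$ if $M$ halts, and $\operatorname{val}(T_M)\le1-\eta_M$ otherwise.*

In [6], a subgroup test is a distribution on finitely many such formulas, and the supremum is called its sofic value. Taking the conjunction of the formulas of positive probability preserves both assertions.

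A *Wang tile* is a unit square with colored sides. A tiling is *valid* if touching sides have equal colors.

**Theorem 2** ([12], [13]). *Let $F$ be a recursively enumerable set of words over a finite alphabet. There is a finite set of Wang tiles, each carrying a letter, with the following property. The letter arrays of the valid tilings of $\mathbb Z^2$ are exactly the arrays whose rows all equal one sequence that has no factor in $F$.*

## III. AN OPTIMAL QUERY BOUND FOR BOUNDED-DEGREE GRAPHS

An algorithm knows the vertex sets of $G$ and $H$, and a *query* returns the adjacency list of one vertex. Let $B$ be the number of vertices within distance $h-1$ of a vertex in the $d$-regular tree.

The upper bound below reads the kernel as a collision probability. For the lower bound we delete edges from a regular graph at a rate that is difficult to measure, although it affects a constant fraction of all labels.

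**Theorem 3.** *Let $d\ge3$, $k\ge2$, $h\ge1$ and $0<\varepsilon\le1/48$. Estimating $K^h_k(G,H)$ within $\varepsilon$, with probability at least $2/3$, takes $\Theta(kB/\varepsilon^2)$ queries in the worst case over $G,H\in\mathbb G_d$. The implied constants are absolute.*

*Proof.* The kernel is the probability that independent uniform $k$-sets of $G$ and $H$ have the same label. By (F3), one trial costs at most $2kB$ queries. By Hoeffding's inequality, $\mathcal O(1/\varepsilon^2)$ trials suffice.

For the lower bound, let $H$ be $d$-regular of girth greater than $2h$, and let its order tend to infinity. Call a $k$-set *generic* if its vertices have pairwise distance greater than $2h$ in $H$. A fraction $1-o(1)$ of the $k$-sets is generic. By (F3), they all have the same label $\sigma$ in $H$.

For generic $s$, let $E(s)$ be the set of edges with an endpoint within distance $h-1$ of $s$. Its size $m$ is independent of $s$, and $m\ge kdB/2$. Obtain $G_p$ from $H$ by deleting each edge independently with probability $p$.

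If $E(s)$ survives, then $s$ keeps the label $\sigma$ by (F3). If an edge of $E(s)$ is deleted, then $S(H)$ has a walk of length $h$ from $s$ that slides one vertex along a path through this edge. That walk is absent from the subgraph $S(G_p)$ of $S(H)$. By (F2), the label of $s$ is no longer $\sigma$.

The sets $E(s)$ and $E(s')$ are disjoint for almost all pairs $s,s'$. Chebyshev's inequality therefore shows that $K^h_k(G_p,H)$ tends to $(1-p)^m$ in probability. For $p=1/(2m)$ and $p'=(1+24\varepsilon)p$,

$$(1-p)^m-(1-p')^m\ge m(p'-p)(1-mp')\ge3\varepsilon.$$

An estimator thus distinguishes $G_p$ from $G_{p'}$ with probability at least $2/3-o(1)$.

A query reveals at most $d$ new deletion bits. Each has Kullback-Leibler divergence at most $(p'-p)^2/(p(1-p))=\mathcal O(\varepsilon^2/m)$. By the chain rule and Pinsker's inequality, $\Omega(m/(d\varepsilon^2))=\Omega(kB/\varepsilon^2)$ queries are necessary. $\square$

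## IV. APPROXIMATING FEATURE VECTORS BY SMALL GRAPHS

We first treat the parameters for which small graphs suffice. The lower bound then has three steps. Section IV-B builds one finite set of local rules that can enforce any test. Section IV-C expresses these rules by degrees and triangles. Section IV-D shows that two iterations of the $k$-LWL recover this information.

### A. The Subtree Kernel and a Single Iteration

The following argument matches half-edges by type and is essentially known, compare [4], [15]. We include it to complete the dichotomy.

**Proposition 1.** *Fix $d$, $k$ and $h$. If $k=1$ or $h\le1$, then $N_d(\widehat\phi^h_k,\varepsilon)=\mathcal O(1/\varepsilon)$.*

*Proof.* By (F1) we may assume $h\ge1$. First let $k=1$. An iteration-$h$ label $\sigma$ consists of an iteration-$(h-1)$ label $\sigma^-$ and multiplicities $m_\sigma(\beta)$ of such labels among the neighbors. In any graph, the numbers $n_\sigma$ of vertices labeled $\sigma$ satisfy

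$$\sum_{\sigma^-=\alpha}n_\sigma m_\sigma(\beta)=\sum_{\sigma^-=\beta}n_\sigma m_\sigma(\alpha)\qquad\text{for all }\alpha,\beta.\tag{1}$$

Conversely, take a nonzero nonnegative integer solution of (1), indexed by the labels that occur in $\mathbb G_d$. Create two sides, each with $n_\sigma$ vertices of intended label $\sigma$. Give each such vertex $m_\sigma(\beta)$ half-edges of kind $(\sigma^-,\beta)$. Match kind $(\alpha,\beta)$ on one side with kind $(\beta,\alpha)$ on the other. A $d$-fold cyclic cover, with distinct shifts on parallel edges, makes this bipartite multigraph simple. By induction on the iterations, every vertex receives its intended label.

The nonnegative solutions of (1) form a rational polyhedral cone. Hence every feature vector is a convex combination of the feature vectors of finitely many fixed graphs. By taking disjoint copies, we may assume that these graphs have equal order. Rounding the coefficients to multiples of $1/q$ gives a disjoint union with $\Theta(q)$ vertices and error $\mathcal O(1/q)$.

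Now let $k\ge2$ and $h=1$. If the vertices of $s$ have pairwise distance at least three, their degree sum determines $l^1(s)$. The degree distribution of an $n$-vertex graph therefore determines its feature vector, by a Lipschitz map, up to an error $\mathcal O(1/n)$. If $n\le q$, keep the graph. Otherwise use the first part to approximate its degree distribution with $\Theta(q)$ vertices. The error is $\mathcal O(1/q)$. $\square$

### B. A Universal Set of Local Rules

We begin by fixing the number of generators. Write $v^w=w^{-1}vw$ and $[v,w]=v(v^{-1})^w$.

**Lemma 1.** *From a test one can compute a test on three generators $a,b,c$ with the same supremum value.*

*Proof.* Let the generators be $s_0,\dots,s_{m-1}$. Replace $s_i$ by the word

$$u_i=\prod_{l=0}^{m^2-1}v_i^{\,c^l},\qquad v_i=\big[a,\,b^{\,c^{\,i-mi}}\big].$$

An action of $a,b,c$ gives an action of the $s_i$ with the same value.

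Conversely, let the $s_i$ act on $X$, and let $X'$ consist of two copies of $X$. Let $p_i$ act as $s_i$ on the first copy and fix the second. Its inverse has the same cycle type as the permutation that fixes the first copy and acts as $s_i$ on the second. So there is a permutation $q_i$ of $X'$ such that $[p_i,q_i]$ acts as $s_i$ on both copies.

On $X'\times\mathbb Z_{m^2}$, let $c$ add one to the second coordinate, which we call the level. For $0\le i<m$, let $a$ act as $p_i$ on level $i$, and let $b$ act as $q_i$ on level $mi$. Both act trivially elsewhere.

The conjugate of $b$ in $v_i$ acts as $q_i$ on level $i$. It is trivial on all levels not congruent to $i$ modulo $m$. Thus $v_i$ acts as $[p_i,q_i]$ on level $i$ and trivially elsewhere. It follows that $u_i$ acts as $s_i$ on every copy of $X$, so the value is unchanged. $\square$

From now on, tests use the generators $a,b,c$ and are in conjunctive normal form with at least one clause. The *text* of a test lists each literal as its word followed by "$=$" or "$\ne$", and ends each clause with ";". There are nine symbols, which we identify with the digits $1,\dots,9$, taking ";" to be 9. Reading the text as a decimal numeral gives the *number* $j\ge2$ of the test.

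For each integer $j\ge2$, define a word $W_j$ of length $j^2$. Its letters are pairs consisting of a *symbol* and a *mark*.

- The symbols are one blank, then the text with number $j$ if there is one, and then blanks.
- The mark is 2 at position 0, is 1 at the other multiples of $j$, and is 0 elsewhere.

In the bi-infinite repetition $W_j^\infty$, nonzero marks have frequency $1/j$ and the mark 2 has frequency $1/j^2$. These pairs of frequencies lie on a parabola. Its strict convexity will let two frequencies select one test.

Call a finite word *legal* if it has at most one nonzero mark or is a factor of some $W_j^\infty$. Legality is decidable, because $j$ must be the distance between the first two nonzero marks. We fix the tile set that Theorem 2 provides when $F$ is the set of illegal words.

**Definition 2.** *A* diagram *is an action of six generators $a,b,c,\rho,\nu,\tau$ on a finite set $\Omega$, together with a coloring. The color of a point consists of a tile and two bits, called* fix *and* sat. *A point $x$, with successor $x'=x\cdot\rho$, is* bad *if it violates one of the following rules.*

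- **(R1)** $x\cdot\rho g=x\cdot g\rho$ for all $g\in\{a^{\pm1},b^{\pm1},c^{\pm1},\nu^{\pm1}\}$.
- **(R2)** The tile of $x$ matches that of $x'$ on its right and that of $x\cdot\nu$ above it.
- **(R3)** $\operatorname{fix}(x)=1$ if and only if $x\cdot\tau=x$.
- **(R4)** If the symbol of $x$ is some $g\in\{a^{\pm1},b^{\pm1},c^{\pm1}\}$, then $x'\cdot\tau=x\cdot\tau g\rho$ and $\operatorname{sat}(x')=\operatorname{sat}(x)$. For every other symbol, $\operatorname{fix}(x')=1$.
- **(R5)** If the symbol is "$=$", then $\operatorname{sat}(x')=\operatorname{sat}(x)\vee\operatorname{fix}(x)$. If it is "$\ne$", then $\operatorname{sat}(x')=\operatorname{sat}(x)\vee\neg\operatorname{fix}(x)$.
- **(R6)** If the symbol is a blank or ";", then $\operatorname{sat}(x')=0$. If it is ";", then also $\operatorname{sat}(x)=1$.

Here $\rho$ and $\nu$ move through the tiling, $\tau$ stores the word being read, and sat records whether the current clause is already satisfied. The rules do not depend on the test.

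For $j\ge2$, the *cost* of a point is

$$\operatorname{cost}_j(x)=\frac1{j^2}-\frac2j\,\mathbf 1[\text{the mark of $x$ is nonzero}]+\mathbf 1[\text{the mark of $x$ is }2].$$

It lies in $[-1,1]$. The *$j$-defect* of a diagram is the maximum of its mean cost and its fraction of bad points.

**Lemma 2.** *Let $T$ be a test with number $j$.*

1. *If $\operatorname{val}(T)=1$, there are diagrams of arbitrarily small $j$-defect.*
2. *From $T$ and a rational $\eta>0$ one can compute a rational $\delta\in(0,1)$ such that, in every diagram of $j$-defect at most $\delta$, the action of $a,b,c$ has value greater than $1-\eta$.*

*Proof.* (1) Take an action on $X$ of value close to one, and a valid tiling whose rows are $W_j^\infty$. On $X\times\mathbb Z^2$, let $a,b,c$ act on the first coordinate. Let $\rho$ and $\nu$ be the unit translations to the right and upward.

Give $(x,p,q)$ the tile at $(p,q)$. Let $\tau$ send it to $(x\cdot w_p,p,q)$, where $w_p$ is the maximal string of generator symbols immediately before position $p$. Define fix by (R3). Define sat from left to right by the updates in (R4) to (R6). The only possible violation is $\operatorname{sat}=0$ at a semicolon, and it occurs only if $x$ fails $T$.

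Restrict to $0\le p,q<n$, where $j^2$ divides $n$, and take translations modulo $n$. This makes at most an additional fraction $2/n$ of the points bad. The mean cost is $1/j^2-2/j^2+1/j^2=0$.

(2) Choose $n\ge2j^2$ with $2(j+1)^4/n\le\eta/2$. By compactness, there is an $R\ge n$ such that every valid tiling of $[-R,R]^2$ shows a legal word at positions $(0,0),\dots,(n-1,0)$. We find such an $R$ by exhaustive search.

Consider a diagram of $j$-defect at most $\delta$. Call $x$ *safe* if no word of length at most $2R$ takes it to a bad point. The fraction $\theta$ of unsafe points is at most $13^{2R}\delta$.

Let $z(x)$ be the word of letters at $x,x\cdot\rho,\dots,x\cdot\rho^{n-1}$. If $x$ is safe, then by (R1) and (R2) the tiles of the points $x\cdot\rho^p\nu^q$ form a valid tiling of $[-R,R]^2$. Hence $z(x)$ is legal.

We next show that most points read $W_j^\infty$. Let $\bar c(x)$ be the mean cost of the $n$ points that define $z(x)$. Since $\rho$ is a permutation, $\bar c$ has mean at most $\delta$. If $z(x)$ is a factor of $W_i^\infty$, its two mark frequencies are within $1/n$ of $1/i$ and $1/i^2$. If it has at most one nonzero mark, the same holds with $1/i$ replaced by zero. Therefore

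$$\bar c(x)\ge\Big(\frac1i-\frac1j\Big)^2-\frac2n.$$

The square is at least $(j+1)^{-4}$ unless $i=j$. Let $\beta$ be the fraction of points that are safe but whose word is not a factor of $W_j^\infty$. Since always $\bar c\ge-1$, averaging gives

$$\beta\le(j+1)^4(\delta+\theta+2/n).$$

We can thus compute a $\delta$ that guarantees $\beta+\theta<\eta$.

It remains to show that a safe point $x$ satisfies $T$ if $z(x)$ is a factor of $W_j^\infty$. This word contains a blank followed by the complete text of $T$. Put $x_p=x\cdot\rho^p$. Along that text, we claim that

$$x_p\cdot\tau=x\cdot w\rho^p,\tag{2}$$

where $w$ is the maximal string of generator symbols immediately before position $p$. For empty $w$, this follows from (R3) and (R4). If the symbol at $p$ is a generator symbol $g$, then (R4) and (R1) give

$$x_{p+1}\cdot\tau=x\cdot w\rho^pg\rho=x\cdot wg\rho^{p+1}.$$

All points at which the rules are used here are reached from $x$ by words of length at most $2n$. This proves (2).

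By (2) and (R3), the bit fix at the end of a literal equals one exactly when $x\cdot w=x$. The rules for sat now force a true literal in every clause. $\square$

### C. Encoding Diagrams by Degrees and Triangles

Let $\operatorname{tri}(u,r)$ be the number of triangles containing the edge $ur$. The *profile* of a vertex $u$ is

$$\operatorname{pr}(u)=\{\!\{(\deg u+\deg r,\ \operatorname{tri}(u,r))\mid r\text{ adjacent to }u\}\!\}.$$

Its cardinality is $\deg u$, so it also determines the degree of each neighbor. Let $\mu(G)$ be the distribution of the profile of a uniformly random vertex.

Let $\mathcal W$ consist of the word $\tau$, the words $\rho g\rho^{-1}g^{-1}$ for $g$ as in (R1), and the words $\rho\tau\rho^{-1}g^{-1}\tau^{-1}$ for $g$ as in (R4). They are all cyclically reduced and have length at most five. The *view* of a point $x$ records the colors of $x$, $x\cdot\rho$ and $x\cdot\nu$, and which words of $\mathcal W$ fix $x$. The number of possible views is an absolute constant. The view determines the cost of $x$ and whether $x$ is bad.

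We store views in vertex degrees. To check whether a word fixes a point, we attach a wheel along the path that the word traces.

**Lemma 3.** *There is an absolute constant $d_0$, and a graph $G_\Omega\in\mathbb G_{d_0}$ for every diagram $\Omega$, with the following property. For each $d\ge d_0$ there is an integer $C$ such that, whenever $H\in\mathbb G_d$ and*

$$\|\mu(H)-\mu(G_\Omega)\|_1\le\gamma\le1/C,$$

*there is a diagram on at most $|V(H)|$ points whose distribution of views is within $\ell_1$-distance $C\gamma$ of that of $\Omega$.*

*Proof.* We first define a fixed graph $Q$, whose vertices we call *layers*. Start with a layer $o$. For each of the six generators $g$, add a four-cycle $o,g_1,g_2,g_3,o$.

A word $w\in\mathcal W$ traces a closed walk $o=p_0,p_1,\dots,p_L=o$, where inverse letters traverse their cycles backward. Here $4\le L\le20$. Since $w$ is cyclically reduced, $p_{i-1}\ne p_{i+1}$ for all $i$ modulo $L$.

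For each $w$, add a new cycle $y_1,\dots,y_L$ and a new hub $z$ adjacent to all the $y_i$. Join $y_i$ to $p_{i-1}$ and $p_i$. The neighborhood of $y_i$ in $Q$ is then the induced five-cycle

$$p_{i-1},\ p_i,\ y_{i+1},\ z,\ y_{i-1}.\tag{3}$$

*Encoding.* The graph $G_\Omega$ has a vertex $(v,x)$ for every layer $v$ and point $x$. For each generator $g$ and point $x$, add the path

$$(o,x),\ (g_1,x),\ (g_2,x),\ (g_3,x),\ (o,x\cdot g).$$

For $w\in\mathcal W$, the walk of $w$ now has a unique lift $\tilde p_0,\dots,\tilde p_L$ starting at $(o,x)$. It ends at $(o,x\cdot w)$. Connect $(y_1,x),\dots,(y_L,x)$ and $(z,x)$ as a wheel, and join $(y_i,x)$ to $\tilde p_{i-1}$ and $\tilde p_i$. Every vertex has exactly one neighbor in each adjacent layer.

The *type* of $(v,x)$ is the pair consisting of $v$ and the view of $x$. Assign to the possible types distinct integers larger than the maximum degree of $Q$, and let $d_0$ be the largest. Attach leaves to each $(v,x)$ until its degree is the integer assigned to its type.

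Each edge of (3) describes a potential triangle at a vertex in layer $y_i$. In $G_\Omega$, all these triangles are present, except possibly those on the layers $y_L,y_1,o$. At $(y_1,x)$, that triangle is present if and only if $x\cdot w=x$.

*Decoding.* Assign types and layers to the vertices of $H$ according to their degrees, where possible. Call a vertex *proper* if its profile occurs in $G_\Omega$. At most a fraction $\gamma$ of the vertices is improper. A proper vertex other than a leaf has exactly one neighbor in each adjacent layer, and its remaining neighbors are leaves.

Consider a proper vertex in layer $y_i$ whose neighbors are proper. Its only possible triangles are the five given by (3). If their indicators are $\xi_1,\dots,\xi_5$, its profile records the five cyclic sums $\xi_l+\xi_{l+1}$. Since five is odd, these sums determine the indicators. The vertex therefore has the same triangles present as a vertex of $G_\Omega$ with the same profile.

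Let $\Omega'$ be layer $o$ of $H$. The type of each $x\in\Omega'$ specifies a *claimed view*, and we give $x$ the color that this view claims for it. For a generator $g$, set $x\cdot g=x'$ whenever a walk of proper vertices leads from $x$ to $x'$ through the layers $o,g_1,g_2,g_3,o$. This defines a partial injection, which we extend arbitrarily to a permutation of $\Omega'$.

Suppose that all vertices within distance 22 of $x\in\Omega'$ are proper. We show that its claimed view is its actual view.

In $G_\Omega$, the view is constant along the layers $o,g_1,g_2,g_3$. For $g\in\{\rho,\nu\}$, it also names the color of the next vertex in layer $o$. Profiles record these facts, so the claimed colors of $x\cdot\rho$ and $x\cdot\nu$ are correct.

Now fix $w\in\mathcal W$. Lift its walk to $x=\tilde p_0,\dots,\tilde p_L=x\cdot w$ in $H$. Let $\tilde y_1$ be the neighbor of $x$ in layer $y_1$. For $i<L$, let $\tilde y_{i+1}$ be the neighbor of $\tilde y_i$ in layer $y_{i+1}$.

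The triangles that are always present show, by induction, that $\tilde y_i$ is adjacent to $\tilde p_{i-1}$ and $\tilde p_i$. They also show that all the $\tilde y_i$ have the same neighbor $\tilde z$ in layer $z$. The neighbor of $\tilde y_1$ in layer $y_L$ is adjacent to $\tilde z$, so it is $\tilde y_L$. The remaining triangle at $\tilde y_1$ is thus present exactly when $\tilde y_L$ is adjacent to $x$, that is, when $x\cdot w=x$. As $\tilde y_1$ is proper, this agrees with the claimed view of $x$.

Finally, layer $o$ contains at least a fraction $\kappa=1/(|V(Q)|(d_0+1))$ of the vertices of $G_\Omega$. For $\gamma\le\kappa/2$, it contains at least a fraction $\kappa/2$ of those of $H$. The distribution of claimed views is then within $\mathcal O(\gamma/\kappa)$ of the distribution of views of $\Omega$. At most a fraction $2(d+1)^{22}\gamma/\kappa$ of the claims is wrong. A sufficiently large $C$ covers both errors. $\square$

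**Theorem 4.** *For every fixed $d\ge d_0$, the size $N_d(\mu,\varepsilon)$ outgrows every computable function.*

*Proof.* Given a machine $M$, compute $T_M$ and $\eta_M$ by Theorem 1 and Lemma 1. Let $j$ be the number of $T_M$. Compute $\delta$ by Lemma 2 with $\eta=\eta_M$, and put $\gamma_M=\delta/(2C)$.

If $M$ halts, Lemma 2 provides a diagram $\Omega$ of $j$-defect at most $\delta/2$. Approximate $\mu(G_\Omega)$ within $\gamma_M$ by a graph on at most $N_d(\mu,\gamma_M)$ vertices. Lemma 3 turns this graph into a diagram of $j$-defect at most $\delta$. By the second part of Lemma 2, we obtain:

> $(*)$ If $M$ halts, some action on at most $N_d(\mu,\gamma_M)$ points has value greater than $1-\eta_M$ for $T_M$.

Let $f$ be computable and, without loss of generality, nondecreasing. By Kleene's recursion theorem with a parameter, there is a computable sequence of machines $M_1,M_2,\dots$ with the following behavior. Put

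$$m_i=i+\max_{i'\le i}\lceil1/\gamma_{M_{i'}}\rceil.$$

The machine $M_i$ computes $m_{i+1}$ and examines all actions on at most $f(m_{i+1})$ points. It loops forever if one of them has value greater than $1-\eta_{M_i}$ for $T_{M_i}$, and halts otherwise.

If it found such an action, it would halt by Theorem 1, a contradiction. So it finds none and halts. Now $(*)$ gives $N_d(\mu,\gamma_{M_i})>f(m_{i+1})$. For $m_i\le m\le m_{i+1}$, we conclude that

$$N_d(\mu,1/m)\ge N_d(\mu,\gamma_{M_i})>f(m).$$

These intervals cover all $m\ge m_1$. $\square$

The rooted ball of radius two determines the profile of its root. Approximating the distribution of these balls therefore approximates $\mu$ with no larger error.

**Corollary 1.** *For every fixed $d\ge d_0$, the size needed to approximate the distribution of rooted balls of radius two in $\mathbb G_d$ outgrows every computable function.*

### D. The Lower Bound for the $k$-LWL

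The label of a $k$-set mixes the contributions of its vertices. We show that it still reveals the sum of their profiles, where multisets are added as vectors of multiplicities. Call a $k$-set *scattered* if its vertices have pairwise distance at least four.

**Lemma 4.** *For each $k\ge2$ there is a map $D$ on labels such that $D(l^2(s))=\sum_{u\in s}\operatorname{pr}(u)$ for every scattered $k$-set $s$ in every graph.*

*Proof.* A local neighbor $t$ of $s$ contains an edge exactly when we insert a neighbor $r$ of some $u\in s$ and delete a vertex other than $u$. Its only edge is then $ur$. Every edge incident with $s$ arises in this way exactly $k-1$ times. It therefore suffices to recover $e=\deg u+\deg r-2$ and $q=\operatorname{tri}(u,r)$ from $l^1(t)$.

If $k=2$, then $t$ has $2(e-q)$ local neighbors, of which exactly $e$ are edges. If $k\ge3$, then exactly $(k-2)q$ local neighbors of $t$ contain a triangle. Exactly $(k-2)(e-2q)$ contain an induced path on three vertices. In both cases, $l^1(t)$ determines $e$ and $q$. $\square$

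**Theorem 5.** *For all fixed $d\ge d_0$, $k\ge2$ and $h\ge2$, the size $N_d(\widehat\phi^h_k,\varepsilon)$ outgrows every computable function.*

*Proof.* We show how to compute, from a rational $\gamma>0$, a rational $\varepsilon\in(0,1)$ with

$$N_d(\mu,\gamma)\le N_d(\widehat\phi^h_k,\varepsilon).\tag{4}$$

Write $\mu^{*k}$ for the distribution of the sum of $k$ independent profiles drawn from $\mu$. In an $n$-vertex graph $G\in\mathbb G_d$, a sample of $k$ independent vertices forms a scattered $k$-set with probability $1-\mathcal O(1/n)$. By Lemma 4, the image of $\widehat\phi^2_k(G)$ under $D$ is within $\mathcal O(1/n)$ of $\mu(G)^{*k}$. For an edgeless graph the error is zero. The constants here depend only on $d$ and $k$.

Given $G$, replace it by many disjoint copies of itself. This preserves $\mu(G)$. With enough copies, both the error just described and the fraction of $k$-sets containing an edge are at most $\varepsilon$.

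Choose $H\in\mathbb G_d$ with at most $N_d(\widehat\phi^h_k,\varepsilon)$ vertices and with feature vector within $\varepsilon$ of that of $G$. By (F1), the same bound holds at iterations zero and two. In particular, at most a fraction $2\varepsilon$ of the $k$-sets of $H$ contains an edge. If $H$ has an edge, this fraction is at least $|V(H)|^{-2}$. So $H$ is edgeless or has at least $(2\varepsilon)^{-1/2}$ vertices. In either case,

$$\|\mu(G)^{*k}-\mu(H)^{*k}\|_1\le C'\sqrt\varepsilon\tag{5}$$

for an integer $C'$ that depends only on $d$ and $k$.

The map $\mu\mapsto\mu^{*k}$ is injective. Indeed, it raises the generating polynomial of $\mu$ to the $k$-th power, and that polynomial is positive on the positive orthant. The map is also continuous on the compact simplex of distributions on the profiles occurring in $\mathbb G_d$. Hence, for sufficiently small $\varepsilon$, any two distributions that satisfy (5) are within $\gamma$ of each other.

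For given rational $\gamma$ and $\varepsilon$, this implication is a first-order sentence over the reals, which Tarski's algorithm decides. We can therefore find a suitable $\varepsilon$ by search. This proves (4).

Consequently, there is a strictly increasing computable function $g$ with $N_d(\mu,1/i)\le N_d(\widehat\phi^h_k,1/g(i))$. Let $f$ be computable and nondecreasing. By Theorem 4, we have $N_d(\mu,1/i)>f(g(i+1))$ for all large $i$. For these $i$ and all $m$ with $g(i)\le m\le g(i+1)$, it follows that $N_d(\widehat\phi^h_k,1/m)>f(m)$. $\square$

**Corollary 2.** *Fix $d\ge d_0$, $k\ge2$ and $h\ge2$. No algorithm, given a rational vector $x$ and a rational $\varepsilon>0$, always terminates and does both of the following:*

- *it accepts if $\|\widehat\phi^h_k(G)-x\|_1\le\varepsilon$ for some $G\in\mathbb G_d$;*
- *it rejects if $\|\widehat\phi^h_k(G)-x\|_1>2\varepsilon$ for all $G\in\mathbb G_d$.*

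*Proof.* Run such an algorithm on a finite rational $\varepsilon$-net of the simplex of distributions on labels. For each accepted point, enumerate $\mathbb G_d$ until a graph within $2\varepsilon$ appears. Every such search terminates. The largest order found is a computable upper bound on $N_d(\widehat\phi^h_k,3\varepsilon)$, contradicting Theorem 5. $\square$

## V. CONCLUSION AND FUTURE WORK

We determined the query complexity of the normalized $k$-LWL kernel on bounded-degree graphs. For sufficiently large degree bounds, we also found exactly which $k$ and $h$ permit approximation by graphs of computably bounded size.

> *For fixed $d\ge d_0$, $k\ge2$ and $h\ge2$, a normalized feature vector can be estimated from $\mathcal O(1/\varepsilon^2)$ samples. In the worst case, the order of a graph in $\mathbb G_d$ needed to approximate it outgrows every computable function of $1/\varepsilon$.*

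Our encoding stores information in vertex degrees, which makes $d_0$ large. It remains open whether Theorem 5 holds for the degrees typical of molecular graphs when $h$ is small. We also do not settle whether Corollary 1 holds for radius one.
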